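# Perfect Dimensionality Recovery by Variational Bayesian PCA for Signals of Arbitrary Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical variational Bayesian (EVB) PCA estimates the noise variance and the dimensionality together. Nakajima, Tomioka, Sugiyama and Babacan (2015) found the signal strength that it needs to recover a fixed rank as the matrix grows. For a rank proportional to the matrix size, they gave a sufficient condition under an approximation of the spectrum. We remove both the restriction on the rank and the approximation. We prove that, in the large-scale limit, EVB neither underestimates the noise variance nor overestimates the rank, whatever the signal. We then give a recovery condition that is necessary and sufficient except at exact ties. For aspect ratio $\alpha$ and relative rank $\xi$, a finite signal strength guarantees recovery if and only if $\xi<1/(1+\alpha)$. We determine the asymptotics of the required strength at both ends of this range. They show that the earlier sufficient condition fails without its approximation. The main tool is a sharp trace inequality of Lieb–Thirring type for signal-plus-noise matrices.

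**Keywords:** variational Bayesian learning, principal component analysis, dimensionality recovery, extensive rank, random matrix theory

## 1. Introduction

Variational Bayesian (VB) learning replaces an intractable posterior with the nearest factorized distribution. In probabilistic PCA it prunes components, and thereby selects the dimensionality (Bishop, 1999). For a fully observed matrix the global solution is known analytically, even for empirical VB (EVB), which also estimates the priors (Nakajima et al., 2013). This solution continues to serve as a building block for matrix decompositions (Lock, 2024).

The closest work to ours is Nakajima et al. (2015), hereafter NTSB. Consider an $L\times M$ matrix with $L/M\to\alpha\le1$, whose signal has rank $H^*$ and smallest normalized squared singular value $\nu_{\min}$. The main theorem of NTSB (Theorem 13) identifies a constant $\underline\tau$ as the threshold on $\nu_{\min}$ for recovering a *fixed* rank. For a positive rank ratio $\xi=H^*/L$, their Theorem 15 gives the sufficient condition

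$$\xi<\frac1{\underline x},\qquad \nu_{\min}>\tau\Big(\frac{\underline x(1-\xi)}{1-\underline x\xi}\Big),\tag{1}$$

in the notation of Section 2. It assumes that the observed spectrum is exactly a Marčenko–Pastur law plus spikes at their fixed-rank positions. This is only an approximation when $\xi>0$.

The related guarantees that we know of concern a fixed rank (Hoyle, 2008; Bai et al., 2018), a rank of order $o(L)$ (Hu et al., 2020), or estimation of the distribution with known noise variance (Chérief-Abdellatif, 2019). The spectrum itself is well understood at proportional rank (Dozier and Silverstein, 2007a,b; Loubaton and Vallet, 2011; Capitaine, 2014; Forner et al., 2025). The remaining difficulty is the noise variance estimator, which minimizes a non-convex function and is now affected by the signal.

We extend the main theorem of NTSB to signals of any rank and any norm, in three steps.

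1. **We give a finite-sample condition that excludes underestimation of the rank (Section 3).** It compares values of the free energy, and so applies even when wrong local minima exist.

2. **We exclude overestimation for every signal (Sections 4.1 and 4.2).** This follows from a new trace inequality. Its proof adapts the method of Hundertmark, Lieb and Thomas (1998) for Schrödinger operators.

3. **We derive the recovery condition (Section 4.3).** We also study the least signal strength that guarantees recovery. It is finite exactly for $\xi<1/(1+\alpha)$. For square matrices this extends the range $\xi<0.204$ of Eq. (1) to $\xi<1/2$. For small $\xi$ it exceeds $\underline\tau$ by a term of order $\sqrt\xi$, whereas Eq. (1) suggests order $\xi$.

Section 5 discusses consequences and limitations, and Section 6 concludes. The proofs are in the appendices.

## 2. Formulation

### 2.1 Observation Model

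EVB is equivariant under scaling, so we divide the data by $\sqrt M\sigma^*$, where $\sigma^{*2}$ is the true noise variance. The observation is then

$$V=U+E\in\mathbb R^{L\times M},\qquad L\le M.$$

The signal $U$ is deterministic and has rank $H^*$. The matrix $\sqrt M E$ is the upper-left corner of an infinite array of i.i.d. real variables with mean zero, variance one and finite fourth moment. Let $y_1\ge\dots\ge y_L$ and $\nu_1\ge\dots\ge\nu_L$ be the eigenvalues of $VV^\top$ and $UU^\top$. Their empirical distributions are $\widehat\mu$ and $\widehat\rho$.

The *large-scale limit* is $M\to\infty$ with $L/M\to\alpha\in(0,1]$. "Eventually" means almost surely for all large $M$. We call a sequence of signals *regular* if $H^*\ge1$ and

$$H^*/L\to\xi,\qquad \nu_{H^*}\to\nu_{\min}\in[0,\infty],\qquad \widehat\rho\to\rho\ \text{ weakly on }[0,\infty].$$

Every sequence of nonzero signals has a regular subsequence. A signal is *flat* if its nonzero singular values are equal.

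### 2.2 EVB Solution

EVB fits a product $BA^\top$ with $H$ columns, where $H^*\le H\le L$, under Gaussian noise and column-wise Gaussian priors. It minimizes the free energy over posteriors that make $A$ and $B$ independent, over the prior variances, and over the noise variance $\sigma^2$. We write $s=\sigma^2/\sigma^{*2}$.

Let $\overline y=(1+\sqrt\alpha)^2$ and $\chi(w)=(1+w)(1+\alpha/w)$. Let $\tau:[\overline y,\infty)\to[\sqrt\alpha,\infty)$ be the increasing inverse of $\chi$. Let $\underline\tau$ be the positive root of

$$\log(1+t)+\alpha\log(1+t/\alpha)=t.$$

NTSB show that $\underline\tau>\sqrt\alpha$, so that $\underline x:=\chi(\underline\tau)>\overline y$. Define

$$\psi_0(x)=x-\log x,\qquad \psi_1(x)=\log(1+\tau(x))+\alpha\log\Big(1+\frac{\tau(x)}\alpha\Big)-\tau(x).$$

Put $f(x)=x$ for $0\le x\le\underline x$, and $f(x)=x+\psi_1(x)$ for $x>\underline x$.

**Proposition 1** (NTSB, Theorems 4, 7 and 8) *The EVB noise variance estimator $\widehat s$ is a global minimizer of*

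$$\Omega(s)=\log s+\frac1L\Big(\sum_{h\le H}f(y_h/s)+\sum_{h>H}y_h/s\Big).\tag{2}$$

*The estimated rank is $\widehat H=\widehat H(\widehat s)$, where $\widehat H(s)=\#\{h\le H:y_h\ge\underline xs\}$. It satisfies $\widehat H<L/(1+\alpha)$.*

At finite size, these definitions use $L/M$ for $\alpha$. The constants and both branches of $f$ depend continuously on $\alpha$, so we suppress the distinction in the notation.

## 3. Objective Function for Noise Variance Estimation

We have $\psi_1(\underline x)=0$ and $\psi_1'(x)=-\tau(x)/x$. Thus $f$ is continuous, $0<f'\le1$, and

$$g(x):=xf'(x)=\begin{cases}x&(x\le\underline x),\\ x-\tau(x)=1+\alpha+\alpha/\tau(x)&(x>\underline x).\end{cases}\tag{3}$$

We set $g(\infty)=1+\alpha$. Note that $g(x)\le\min(x,\underline x)$, and that $g$ decreases on $(\underline x,\infty]$. Away from the points $y_h/\underline x$ with $h\le H$,

$$s\,\Omega'(s)=1-\frac1L\Big(\sum_{h\le H}g(y_h/s)+\sum_{h>H}y_h/s\Big).\tag{4}$$

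At those points the derivative jumps downward. Hence every local minimizer is a zero of Eq. (4), as NTSB observed.

To compare different local minima, we define

$$\Delta_\xi(q,x)=\xi f(x)+qx-\log\big((\xi+q)x\big)-1.\tag{5}$$

The following theorem holds for every matrix (the proof is in Appendix A).

**Theorem 2** *Let $1\le r\le H$, $y_r>0$, and $q\ge\sum_{h>r}y_h/(Ly_r)$. If $\Delta_{r/L}(q,x_0)<0$ for some $x_0>\underline x$, then $\widehat H\ge r$.*

## 4. Performance Analysis

### 4.1 Random Matrix Theory

**Proposition 3** (Yin et al., 1988; Dozier and Silverstein, 2007a) *Almost surely $\|E\|^2\to\overline y$. If $\nu_1$ is bounded and $\widehat\rho\to\rho$, then $\widehat\mu$ converges almost surely to a law $\mu_\rho$ that depends only on $\rho$ and $\alpha$. It is the unique law on $[0,\infty)$ whose transform $G(z)=\int(z-y)^{-1}d\mu_\rho(y)$ satisfies*

$$G(z)=\int\frac{d\rho(\nu)}{z\,a(z)-(1-\alpha)-\nu/a(z)},\qquad a(z)=1-\alpha G(z),\qquad \operatorname{Im}z>0.\tag{6}$$

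By Weyl's inequality, every sequence of signals satisfies

$$\limsup y_{H^*+1}\le\overline y\quad\text{almost surely},\tag{7}$$

with the convention $y_{L+1}=0$.

Let $\rho^T$ be the law of $\min(\nu,T^2)$ under $\rho$. Let $Q_\mu(p)=\inf\{t\ge0:\mu((t,\infty])\le p\}$ denote the decreasing quantile function of a law $\mu$. The next lemma allows unbounded signals (Appendix B).

**Lemma 4** *If $\widehat\rho\to\rho$ on $[0,\infty]$, then almost surely $\widehat\mu\to\mu_\rho:=\lim_{T\to\infty}\mu_{\rho^T}$ on $[0,\infty]$. The law $\mu_\rho$ has no atom in $[0,\infty)$. For nonzero $z$ outside its support and $0<p<1$,*

$$|G(z)|\le(\alpha|z|)^{-1/2},\qquad Q_{\mu_\rho}(p)\ge\alpha(1-p)^2/4.\tag{8}$$

At fixed rank, a component $\nu_h>\sqrt\alpha$ produces an eigenvalue with $\tau(y_h)\to\nu_h$. This identity is lost at proportional rank, but it survives as an inequality for the sum (Appendix C).

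**Theorem 5** *For every compactly supported $\rho$ on $[0,\infty)$ and every $u>\overline y$,*

$$\int_{y>u}\tau(y)\,d\mu_\rho(y)+\frac{\tau(u)}{4u}\int_{\mu_\rho((u,\infty))}^1Q_\rho(p)\,dp\ \le\ \int\nu\,d\rho(\nu).\tag{9}$$

*In particular $\int_{y>\overline y}\tau\,d\mu_\rho\le\int\nu\,d\rho$, and the constant one on the right is optimal.*

### 4.2 Absence of False Positives

Theorem 5 controls the sign of Eq. (4) below the true noise variance (Appendix D).

**Theorem 6** *Consider any sequence of signals, regular or not. For each $\delta\in(0,1)$, $\Omega$ is eventually strictly decreasing on $(0,1-\delta]$. Consequently $\liminf\widehat s\ge1$ almost surely. Moreover, eventually every local minimizer $s$ satisfies $\widehat H(s)\le H^*$.*

### 4.3 Perfect Dimensionality Recovery Condition

Two deterministic objects decide recovery for a regular sequence. The first is the limiting objective

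$$\Omega_\rho(s)=\int_1^s\Big(1-\int g(y/u)\,d\mu_\rho(y)\Big)\frac{du}u.\tag{10}$$

The second is the position of the weakest signal component. For $w\notin\operatorname{supp}\rho$, let

$$b(w)=1+\alpha\int\frac{d\rho(\nu)}{w-\nu},\qquad \phi(w)=w\,b(w)^2+(1-\alpha)b(w).\tag{11}$$

Since $\operatorname{supp}\rho\subset\{0\}\cup[\nu_{\min},\infty]$, we can define

$$Y=\sup\Big(\{\overline y\}\cup\{\phi(w):\sqrt\alpha\le w<\nu_{\min},\ b(w)>0\}\Big).\tag{12}$$

Our main theorem follows (Appendix E).

**Theorem 7** *Consider a regular sequence with $\xi<1/(1+\alpha)$. Then $\Omega_\rho$ has a smallest and a largest global minimizer on $[1,\infty)$, denoted $s_-$ and $s_+$. Almost surely all limit points of $\widehat s$ lie in $[s_-,s_+]$, and*

$$Y>\underline x\,s_+\ \Longrightarrow\ \widehat H=H^*\text{ eventually},$$

$$Y<\underline x\,s_-\ \Longrightarrow\ \widehat H<H^*\text{ eventually}.$$

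For $\xi>1/(1+\alpha)$, Proposition 1 already excludes recovery. At $\xi=0$, we obtain the threshold of NTSB for every sublinear rank and with no bound on the signal.

**Corollary 8** *Consider a regular sequence with $H^*=o(L)$. Then $\widehat s\to1$ almost surely. Eventually $\widehat H=H^*$ if $\nu_{\min}>\underline\tau$, and $\widehat H<H^*$ if $\nu_{\min}<\underline\tau$.*

We next give a guarantee that depends only on $\xi$ and $\nu_{\min}$. Let $\nu_{\mathrm c}(\xi)$ be the infimum of those $\nu$ for which eventually $\widehat H=H^*$ for every regular sequence with rank ratio $\xi$ and $\nu_{\min}>\nu$. Thus $\nu_{\mathrm c}(0)=\underline\tau$.

Let $Y_\xi(\nu)$ be the value of Eq. (12) for a flat signal of strength $\nu$. In that case

$$b(w)=1+\frac{\alpha(1-\xi)}w-\frac{\alpha\xi}{\nu-w}.$$

Finally, put

$$N_\xi=(1-\xi)(1-\alpha\xi),\qquad \overline q(\xi)=\sup\{q>0:\Delta_\xi(q,x)<0\text{ for some }x>\underline x\}.$$

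The next two results are proved in Appendix F.

**Theorem 9** *The threshold $\nu_{\mathrm c}(\xi)$ is finite if and only if $\xi<1/(1+\alpha)$. More precisely:*

*(i) If $0<\xi<1/(1+\alpha)$, then $\overline q(\xi)>0$, and a regular sequence has $\widehat H=H^*$ eventually whenever*

$$Y_\xi(\nu_{\min})>\max\{\underline x,\ N_\xi/\overline q(\xi)\}.\tag{13}$$

*(ii) As $\xi\downarrow0$,*

$$\nu_{\mathrm c}(\xi)=\underline\tau+2\underline\tau\sqrt{\frac{\alpha(2\underline\tau+1+\alpha)}{\underline\tau^2-\alpha}}\ \sqrt\xi+O(\xi).\tag{14}$$

*(iii) As $\varepsilon:=1-(1+\alpha)\xi\downarrow0$,*

$$\nu_{\mathrm c}(\xi)=(1+o(1))\,\frac{N_\xi}\varepsilon\,\big(\xi\,\alpha^{\alpha\xi}\big)^{-1/\varepsilon}.\tag{15}$$

The bound $1/\underline x$ in Eq. (1) turns out to be the limit of guarantees that cover all local minima.

**Corollary 10** *If a regular sequence satisfies $\xi<1/\underline x$ and $Y>\underline xN_\xi/(1-\underline x\xi)$, then eventually every local minimizer of $\Omega$ gives rank $H^*$. If $\xi>1/\underline x$, then for flat signals of any sufficiently large strength, $\Omega$ eventually has a local minimizer that gives rank zero.*

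## 5. Discussion

### 5.1 Comparison with the Spiked Covariance Approximation

The bound on $\nu_{\min}$ in Eq. (1) is $\underline\tau+O(\xi)$. By Eq. (14), for every small $\xi>0$ there are signals that satisfy Eq. (1) and are not recovered. The reason is that equal signal components spread over a band of width of order $\sqrt\xi$, and the lower edge of this band must pass the threshold. The approximation behind Eq. (1) collapses the band to a point.

For $\alpha=1$, Eqs. (14) and (15) become

$$\nu_{\mathrm c}\approx2.513+5.78\sqrt\xi\quad(\xi\downarrow0),\qquad \nu_{\mathrm c}\sim\frac{e\,2^{1/\varepsilon}}{4\varepsilon}\quad(\varepsilon=1-2\xi\downarrow0).$$

At $\xi=0.01$, Eq. (1) asks for $\nu_{\min}>2.75$. A flat signal of strength $2.8$ has $Y\approx4.64<\underline x\approx4.91$, so its rank is underestimated.

### 5.2 Implementation

Algorithm 1 of NTSB estimates the noise variance by local search. By Theorem 6, no local minimizer produces a false positive in the limit. For $1/\underline x<\xi<1/(1+\alpha)$, however, a strong flat signal is recovered by the global minimizer while a rank-zero local minimizer persists. In this range the one-dimensional search should be global.

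### 5.3 Limitations

Theorem 7 does not decide the case $\underline xs_-\le Y\le\underline xs_+$. This case requires either equality at the threshold or an exact tie between two minima of $\Omega_\rho$. For $\xi=0$ it is the single value $\nu_{\min}=\underline\tau$. We also do not claim that Eq. (13) is necessary at intermediate $\xi$, where the sharp criterion is Theorem 7.

## 6. Conclusion

We have extended the recovery condition for EVB-PCA from fixed rank to arbitrary rank, without approximating the spectrum. In the large-scale limit, EVB can err only by discarding signal components. A finite signal strength prevents this exactly when the rank ratio is below $1/(1+\alpha)$, and the strength needed grows exponentially near that bound.

## Appendix A. Proof of Theorem 2

Write $\xi=r/L$. Take any $s$ with $y_r/s\le\underline x$. We show that $s$ is not a global minimizer. Put

$$x_1=\max\{y_r/s,\ g(x_0)\}\le\underline x,\qquad t=x_0/x_1>1,\qquad k(x)=f(tx)-f(x).$$

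Except at two points, $xk'(x)=g(tx)-g(x)$.

If $x_1\le x\le\underline x$, then $g(tx)\le g(x_0)\le x=g(x)$. If $x>\underline x$, then $g(tx)\le g(x)$ because $g$ decreases there. So $k$ is non-increasing on $[x_1,\infty)$.

Suppose that $x_1=g(x_0)$ and $0<x<x_1$. Either $tx\le\underline x$, so that $g(tx)=tx>x$, or $\underline x<tx<x_0$, so that $g(tx)>g(x_0)>x$. In this case $k$ increases on $[0,x_1]$.

For either value of $x_1$, we conclude that $k(y_h/s)\le k(x_1)$ for all $h\le r$.

Now replace $s$ by $s/t$ in Eq. (2). Since $f'\le1$, the terms with $h>r$ grow in total by at most $(t-1)qy_r/s\le q(x_0-x_1)$. Therefore

$$\begin{aligned}\Omega(s/t)-\Omega(s)&\le-\log t+\xi\big(f(x_0)-x_1\big)+q(x_0-x_1)\\&=\Delta_\xi(q,x_0)-\big[\psi_0((\xi+q)x_1)-1\big]<0,\end{aligned}$$

because $\psi_0\ge1$. ∎

## Appendix B. Proof of Lemma 4

For a rectangular matrix $X$, write

$$\widetilde X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}.$$

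Its eigenvalues are the singular values of $X$, their negatives, and zeros.

**Lemma 11** *Let $\|E\|\le3$, $T\ge12$, $\Gamma=T/2-3$, and $\nu_k\ge T^2$. Let $V'$ be the compression of $V$ to the orthogonal complements of the first $k$ left and right singular vectors of $U$. Put $\gamma_h'=\infty$ for $h\le k$, and let $\gamma'_{k+1}\ge\dots\ge\gamma_L'$ be the singular values of $V'$. Then, for all $h$,*

$$|\min(\sqrt{y_h},\Gamma)-\min(\gamma_h',\Gamma)|\le18/T.$$

*Proof.* Let $0\le\gamma\le\Gamma$. The block of $\widetilde V-\gamma I$ on the span of those $2k$ vectors has $k$ eigenvalues at least $T/2$ and $k$ at most $-T/2$. The off-diagonal block involves only $E$. Hence the Schur complement differs from $\widetilde{V'}-\gamma I$ by at most $18/T$ in norm.

By additivity of inertia, $\#\{h:\sqrt{y_h}>\gamma\}$ is at least $\#\{h:\gamma_h'>\gamma+18/T\}$. If $\gamma\ge18/T$, it is at most $\#\{h:\gamma_h'>\gamma-18/T\}$. These two bounds give the claim. ∎

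Cap the singular values of $U$ at $T$, and let $y_h^T$ be the resulting observed eigenvalues. With $k=\#\{h:\nu_h\ge T^2\}$, capping leaves $V'$ unchanged. So eventually

$$\max_h\Big|\min(\sqrt{y_h},\Gamma)-\min\big(\sqrt{y_h^T},\Gamma\big)\Big|\le36/T.\tag{16}$$

In the metric $|\arctan\sqrt y-\arctan\sqrt{y'}|$ on $[0,\infty]$, the two spectra are thus uniformly within $O(1/T)$. By Proposition 3, the laws $\mu_{\rho^T}$ form a Cauchy family, and $\widehat\mu$ converges to its limit.

The bound on $G$ passes to weak limits on $[0,\infty]$, so we may prove it for compactly supported $\rho$. Let $\zeta=\sqrt z$ lie in the open first quadrant, and put $v=\zeta G(\zeta^2)$. Since

$$\frac{2\zeta}{\zeta^2-y}=\frac1{\zeta-\sqrt y}+\frac1{\zeta+\sqrt y},$$

we have $\operatorname{Im}v<0$. Eq. (6) reads

$$v=\int\frac{d\rho(\nu)}{J(\nu)},\qquad J(\nu)=\zeta-\alpha v-\frac{1-\alpha}\zeta-\frac\nu{\zeta-\alpha v}.$$

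Here $\operatorname{Im}J\ge\alpha|\operatorname{Im}v|$. Taking imaginary parts and using the Cauchy–Schwarz inequality gives $1\ge\alpha\int|J|^{-2}d\rho\ge\alpha|v|^2$. This is the bound on $G$, which extends by conjugation and continuity.

The bound excludes atoms in $[0,\infty)$. It also gives $\mu_\rho([0,t])\le2t|G(-t)|\le2\sqrt{t/\alpha}$, and hence the quantile bound. ∎

## Appendix C. Proof of Theorem 5

We follow the plan of Hundertmark, Lieb and Thomas (1998), also used for Jacobi matrices by Hundertmark and Simon (2002). One rescales a Birman–Schwinger operator, proves that its partial eigenvalue sums are monotone, and telescopes. The new ingredient is the proof of monotonicity for random matrices in Section C.2.

### C.1 Birman–Schwinger Matrix

Since $\mu_\rho$ does not depend on the noise law, take $E$ Gaussian and $U$ bounded with $\widehat\rho\to\rho$. Let $\mu_t=\mu_{-t}$ be the limiting law for $V_t=E+tU$. Almost surely Proposition 3 applies to all rational $t$, and hence by Weyl's inequality to all real $t$. For $y>\overline y$ and large $M$, define

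$$R_y=(\sqrt yI-\widetilde E)^{-1}\succ0,\qquad K_y=R_y^{1/2}\,\widetilde U\,R_y^{1/2}.$$

Let $\kappa_1\ge\dots\ge\kappa_{L+M}$ be the eigenvalues of $K_y$. By Ostrowski's theorem on congruent matrices, the first $L$ are non-negative, the last $L$ are non-positive, and the others vanish. The same theorem gives

$$\frac{\sqrt{\nu_j}}{\sqrt y+\|E\|}\le\kappa_j\le\frac{\sqrt{\nu_j}}{\sqrt y-\|E\|}\qquad(j\le L).\tag{17}$$

We also have

$$\sqrt yI-\widetilde V_t=R_y^{-1/2}(I-tK_y)R_y^{-1/2}.\tag{18}$$

Fix a compact interval $\mathcal I\subset(\overline y,\infty)$. The functions

$$\Lambda_M(y,t)=\frac1L\log\det(I-tK_y)=-\sum_{k\ge1}\frac{t^k}{kL}\operatorname{tr}(R_y\widetilde U)^k$$

are holomorphic and uniformly bounded on a fixed complex neighborhood of $\mathcal I\times\{0\}$. By Eq. (18), at its real points they converge to

$$\Lambda(y,t)=\int\log(y-x)\,d(\mu_t-\mu_0)(x).$$

Montel's theorem and the identity theorem show that $\Lambda$ is holomorphic and that all derivatives converge.

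Thus the moments of the $\kappa_j$ converge. The odd ones tend to zero, because $\Lambda$ is even in $t$. It follows that the empirical law of $\{\tau(y)\kappa_j^2\}_{j\le L}$ converges to a law $\eta_y$. Its support is bounded uniformly on $\mathcal I$, and for small $z$,

$$\int\log(1-z\lambda)\,d\eta_y(\lambda)=\Lambda\big(y,\sqrt{z\tau(y)}\big).\tag{19}$$

Eq. (18) at $t=1$ gives $\#\{h:y_h>y\}=\#\{j:\kappa_j>1\}$. Passing to the limit here and in Eq. (17), we obtain

$$\mu_\rho((y,\infty))\le\eta_y([\tau(y),\infty)),\qquad Q_{\eta_y}\ge\frac{\tau(y)}{4y}Q_\rho.\tag{20}$$

### C.2 Monotonicity

**Lemma 12** *For every continuous convex function $F$, $\int F\,d\eta_y$ is non-increasing in $y>\overline y$. Moreover, $\int\lambda\,d\eta_y=\int\nu\,d\rho$.*

*Proof.* Put

$$m(z,t)=\int\frac{x}{z-x}\,d\mu_t(x),\qquad D=y\,\partial_y\Lambda=m(y,t)-m(y,0).$$

*Step 1: a differential equation.* For $\operatorname{Im}z>0$, let $W=(zI-V_tV_t^\top)^{-1}$. Since $tU=V_t-E$,

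$$t\,\partial_t\operatorname{tr}\log(zI-V_tV_t^\top)=-2\operatorname{tr}(WV_tV_t^\top)+2\operatorname{tr}(E^\top WV_t).$$

Gaussian integration by parts gives

$$\mathbb E\operatorname{tr}(E^\top WV_t)=\frac1M\,\mathbb E\big[M\operatorname{tr}W+\operatorname{tr}W\operatorname{tr}(WV_tV_t^\top)+\operatorname{tr}(W^2V_tV_t^\top)\big].$$

Divide by $L$ and integrate over an interval of small positive $t$. Let $M\to\infty$ by bounded convergence, and then let $z\to y$, which lies above the supports of these $\mu_t$. We obtain

$$t\,\partial_t\Lambda=-\frac2y\big[ym-(1+m)(1+\alpha m)\big].$$

Write $\tau=\tau(y)$. As $y=\chi(\tau)$, the bracket equals $\alpha(m-1/\tau)(\tau/\alpha-m)$. By Eq. (6) with $\rho=\delta_0$, it vanishes at $t=0$. Since $m(y,0)\to0$ as $y\to\infty$, we have $m(y,0)=1/\tau$. Hence

$$t\,\partial_t\Lambda=-\frac2y\,D\,(\tau-\alpha/\tau-\alpha D).$$

Using $\tau'/\tau=1/(\tau-\alpha/\tau)$, we find that the terms linear in $D$ cancel in the total derivative:

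$$\frac d{dy}\Lambda\big(y,\sqrt{z\tau(y)}\big)=\frac Dy+\frac{\tau'}{2\tau}\,t\,\partial_t\Lambda=c(y)D^2,\qquad c(y)=\frac\alpha{y(\tau-\alpha/\tau)}>0.\tag{21}$$

*Step 2: positivity.* Let $v_j$ be orthonormal eigenvectors of $K_y$, and put $r_j=v_j^\top R_yv_j>0$. Eq. (18) gives

$$y\,\partial_y\Lambda_M=\frac{\sqrt y}{2L}\operatorname{tr}\big[(\sqrt yI-\widetilde V_t)^{-1}-R_y\big]=\frac{\sqrt y}{2L}\sum_jr_j\frac{t\kappa_j}{1-t\kappa_j}.$$

The limit $D$ is even in $t$, so it is also the limit of the even part. With $t^2=z\tau$ and $\lambda_j=\tau\kappa_j^2$, the even part is

$$\frac{\sqrt y}{2L}\sum_j r_j\lambda_j\,\frac z{1-z\lambda_j}.$$

The $r_j$ and $\lambda_j$ are bounded. Passing to a subsequence, we obtain a finite *positive* measure $\beta_y$ such that

$$D=\int\frac z{1-z\lambda}\,d\beta_y(\lambda).\tag{22}$$

For $y\in\mathcal I$, one interval $[0,C]$ supports all $\beta_y$ and $\eta_y$.

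*Step 3: convex functions.* Insert Eqs. (19) and (22) into Eq. (21), and compare the coefficients of $z^k$:

$$-\frac1k\frac d{dy}\int\lambda^k\,d\eta_y=c(y)\iint\frac{\lambda^{k-1}-\lambda'^{\,k-1}}{\lambda-\lambda'}\,d\beta_y(\lambda)\,d\beta_y(\lambda').$$

On the diagonal the quotient is read as a derivative. Thus every polynomial $F$ satisfies

$$\frac d{dy}\int F\,d\eta_y=-c(y)\iint\frac{F'(\lambda)-F'(\lambda')}{\lambda-\lambda'}\,d\beta_y(\lambda)\,d\beta_y(\lambda').$$

This is non-positive when $F$ is convex on $[0,C]$. Bernstein polynomials preserve convexity, so the monotonicity extends to continuous convex $F$.

Taking $F(\lambda)=\lambda$ shows that the mean of $\eta_y$ is constant. Letting $y\to\infty$ in Eq. (17), where $\tau(y)/y\to1$, identifies it as $\int\nu\,d\rho$. ∎

### C.3 Telescoping

By Lemma 12, the partial sum

$$S_y(p)=\int_0^pQ_{\eta_y}=\min_{v\ge0}\Big\{vp+\int(\lambda-v)_+\,d\eta_y(\lambda)\Big\}$$

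is non-increasing in $y$. Take $u=u_0<\dots<u_n$ with $u_n$ above the support of $\mu_\rho$, and put $p_i=\mu_\rho((u_i,\infty))$. By Eq. (20), $Q_{\eta_{u_i}}(p)\ge\tau(u_i)$ for $p<p_i$. Hence

$$\tau(u_i)(p_i-p_{i+1})\le S_{u_i}(p_i)-S_{u_i}(p_{i+1})\le S_{u_i}(p_i)-S_{u_{i+1}}(p_{i+1}).$$

Summing over $i$ and refining the partition gives

$$\int_{y>u}\tau\,d\mu_\rho\le S_u(p_0)=\int\nu\,d\rho-\int_{p_0}^1Q_{\eta_u}.$$

The second inequality in Eq. (20) now yields Eq. (9).

For optimality, take $\rho=(1-\xi)\delta_0+\xi\delta_\nu$ with $\nu>\sqrt\alpha$. Lemma 17 and Eq. (24) below do not use Theorem 5. As $\xi\downarrow0$, they give $\int_{y>\overline y}\tau\,d\mu_\rho\ge\xi\,\tau(Y_\xi(\nu))=(1-o(1))\xi\nu$. ∎

## Appendix D. Proof of Theorem 6

**Lemma 13** *There is $c_\alpha>0$ such that, for every law $\rho$ on $[0,\infty]$ and every $0<s<1$,*

$$\int g(y/s)\,d\mu_\rho(y)\ge1+c_\alpha(1-s).$$

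*Proof.* The function $g$ is bounded and has a single discontinuity on $[0,\infty]$. By Lemma 4 we may therefore assume that $\rho$ has compact support.

Split Gaussian noise into independent parts, $E=\sqrt sE'+\sqrt{1-s}\,E''$. Then

$$V/\sqrt s=U'+E',\qquad U'=\sqrt{\frac{1-s}s}\Big(\frac U{\sqrt{1-s}}+E''\Big).$$

Condition on $E''$. The law of $y/s$ under $\mu_\rho$ is then $\mu_{\rho'}$, where $\rho'$ is the limiting spectral law of $U'U'^\top$. Eq. (8), applied to the matrix in parentheses, gives $Q_{\rho'}(p)\ge\alpha(1-s)(1-p)^2/4$.

The mean of $\mu_{\rho'}$ is $\lim L^{-1}\|U'+E'\|_{\mathrm{Fro}}^2=1+\int\nu\,d\rho'$. Put $p_0=\mu_{\rho'}((\underline x,\infty))$. Eq. (3) and Theorem 5 with $u=\underline x$ give

$$\int g\,d\mu_{\rho'}=1+\int\nu\,d\rho'-\int_{y>\underline x}\tau\,d\mu_{\rho'}\ge1+\frac{\alpha\underline\tau}{48\,\underline x}(1-s)(1-p_0)^3.$$

This proves the claim if $1-p_0\ge\alpha/4$. Otherwise, $\int g\,d\mu_{\rho'}\ge(1+\alpha)p_0\ge1+\alpha/2$. ∎

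Changing one row of $V$ changes $\widehat\mu([0,t])$ by at most $1/L$. By the bounded differences inequality and the Borel–Cantelli lemma, almost surely $\widehat\mu([0,t])-\mathbb E\widehat\mu([0,t])\to0$ for all rational $t$. So $\widehat\mu$ and $\mathbb E\widehat\mu$ have the same limit points. By compactness and Lemma 4, each limit point of $\mathbb E\widehat\mu$ has the form $\mu_\rho$.

On this event, suppose that $\int g(y/s_M)\,d\widehat\mu\le1$ for infinitely many $M$, with $s_M\le1-\delta$. Pass to a subsequence with $\widehat\mu\to\mu_\rho$ and $s_M\to s$. Since $\mu_\rho$ has no finite atom, the integrals converge to $\int g(y/s)\,d\mu_\rho$ if $s>0$, and to $1+\alpha$ if $s=0$. Both limits exceed one, a contradiction.

Since $g(x)\le x$, Eq. (4) is therefore eventually negative throughout $(0,1-\delta]$. Together with $\Omega(s)\ge\log s$, this shows that a global minimizer exists and that every local minimizer is at least $1-\delta$. Choosing $\delta$ with $(1-\delta)\underline x>\overline y$ and using Eq. (7) gives the bound on the rank. ∎

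## Appendix E. Proof of Theorem 7 and Corollary 8

### E.1 Separation of Eigenvalues

For compactly supported $\rho$, call $w$ *admissible* if $w\notin\operatorname{supp}\rho$, $b(w)>0$ and $\phi'(w)>0$. Put $\omega(y)=y\,a(y)^2-(1-\alpha)a(y)$, with $a$ as in Eq. (6). We use the convention $y_0=\infty$.

We need two published results. The first builds on Dozier and Silverstein (2007b), Loubaton and Vallet (2011), and Bai and Silverstein (2012).

**Proposition 14** (Capitaine, 2014, Theorems 1.2 and 1.3)

*(i) The map $\omega$ is an increasing bijection from $\mathbb R\setminus\operatorname{supp}\mu_\rho$ onto the admissible set, with inverse $\phi$.*

*(ii) Let $E$ be Gaussian, and let $U$ be diagonal and bounded with $\widehat\rho\to\rho\ne\delta_0$. Let $[y',y'']\subset(0,\infty)$ satisfy $\omega(y'')>0$. Suppose that, for large $M$, a fixed neighborhood of this interval misses the support of the law defined by Eq. (6) with $(\widehat\rho,L/M)$ in place of $(\rho,\alpha)$. Then eventually $y_k>y''$ and $y_{k+1}<y'$, where $k=\#\{h:\nu_h>\omega(y'')\}$.*

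Capitaine's general statement has a further hypothesis on column-deleted signals, which she notes is unnecessary in this Gaussian diagonal case.

**Proposition 15** (Brailovskaya and van Handel, 2024, spectrum universality theorem) *Let $X=Z_0+\sum_iZ_i$ be an $n\times n$ self-adjoint matrix. Here $Z_0$ is deterministic, and the $Z_i$ are independent, centered and self-adjoint with $\|Z_i\|\le R$. Put*

$$\varsigma^2=\|\mathbb E(X-Z_0)^2\|,\qquad \varsigma_*^2=\sup_{\|u\|=\|v\|=1}\mathbb E|\langle u,(X-Z_0)v\rangle|^2.$$

*Let $X^{\mathrm G}$ be a Gaussian matrix with the same mean and covariance, under any coupling. With probability at least $1-ne^{-t}$, the Hausdorff distance between the spectra of $X$ and $X^{\mathrm G}$ is at most*

$$C\big(\varsigma_*t^{1/2}+R^{1/3}\varsigma^{2/3}t^{2/3}+Rt\big),$$

*where $C$ is universal.*

**Lemma 16** *Let $\nu_1$ be bounded, let $\widehat\rho\to\rho$, and let $w>0$ be admissible. Let $h=h(M)$ be deterministic. If $\nu_h\ge w$ for large $M$, then almost surely $\liminf y_h\ge\phi(w)$. If $\nu_h\le w$ for large $M$, then almost surely $\limsup y_h\le\phi(w)$.*

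*Proof.* First suppose that a fixed neighborhood of $w$ contains no $\nu_j$, and let $k=\#\{j:\nu_j>w\}$. We claim that, for some $\delta>0$, eventually

$$\sqrt{y_k}>\sqrt{\phi(w)}+\delta,\qquad\sqrt{y_{k+1}}<\sqrt{\phi(w)}-\delta.\tag{23}$$

*Gaussian noise.* By rotation invariance, we may compute probabilities with $U$ diagonal. The functions in Eq. (11) formed from $(\widehat\rho,L/M)$ converge near $w$, together with their derivatives. So Proposition 14(i) verifies the hypothesis of (ii) on a small interval around $\phi(w)$. If $\rho\ne\delta_0$, Eq. (23) therefore holds with probability tending to one.

If $\rho=\delta_0$, then $\phi=\chi$ and $w>\sqrt\alpha$. Embed $V/\sqrt2$ in an $(L+M)\times2M$ Gaussian model with signal $(U/\sqrt2)\oplus TI_M$, and let $\phi_T$ be its function in Eq. (11). Direct substitution shows that $2\phi_T(v/2)\to\chi(v)$ near $w$, with derivatives, as $T\to\infty$. Fix $w_-<w<w_+$ close to $w$. For large $T$, the preceding case applies to the larger model at $w_\pm/2$. Lemma 11 then removes the $M$ added components with error $O(1/T)$. Since $\chi(w_-)<\chi(w)<\chi(w_+)$, Eq. (23) again holds with probability tending to one.

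Each singular value is an $M^{-1/2}$-Lipschitz function of standard Gaussian variables. After halving $\delta$, Gaussian concentration makes the failure probability exponentially small.

*General noise.* Let $E^0$ be Gaussian noise, and let $E^1$ be independent noise whose entry law is bounded. Put

$$X_\theta=\widetilde U+\cos\theta\,\widetilde{E^0}+\sin\theta\,\widetilde{E^1},\qquad0\le\theta\le\pi/2.$$

Apply Proposition 15 conditionally on $E^0$, with $t=3\log(L+M)$. Here $\varsigma\le1$ and $\varsigma_*,R=O(M^{-1/2})$. Unconditionally, the Gaussian comparison matrix has the law of $X_0$. So, for fixed $\theta$, eventually $X_\theta$ has no eigenvalue within $\delta/2$ of $\sqrt{\phi(w)}$.

The path $X_\theta$ is eventually $6$-Lipschitz in norm. A finite grid extends the conclusion to all $\theta$, with $\delta/3$ in place of $\delta/2$. The number of eigenvalues above the gap is therefore constant along the path. This proves Eq. (23) for $E^1$, with a margin that does not depend on its entry law.

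For general $E$, obtain $E^1$ by truncating, centering and rescaling the entries. Proposition 3, applied to $E-E^1$, shows that $\limsup\|E-E^1\|$ can be made arbitrarily small. The claim follows.

*Removing the gap assumption.* For small $\delta'>0$, only $o(L)$ of the $\nu_j$ lie in $(w-\delta',w+\delta')$. Move them to $w+\delta'$ for the first assertion, and to $w-\delta'$ for the second. This preserves $\rho$ and changes $U$ by $O(\delta')$ in norm. Apply Eq. (23) and Weyl's inequality, and let $\delta'\downarrow0$. ∎

### E.2 The Weakest Signal Component

**Lemma 17** *For every regular sequence, $\max(y_{H^*},\overline y)\to Y$ almost surely.*

*Proof.* Assume first that $\nu_1$ is bounded.

For the lower bound, take $w_0\in[\sqrt\alpha,\nu_{\min})$ with $b(w_0)>0$, and take $y$ with $\overline y<y<\phi(w_0)$. On $(0,\nu_{\min})$ the function $b$ decreases and is at most $1+\alpha/w$. Hence $b>0$ on $(0,w_0]$, and $\phi(\sqrt\alpha)\le\chi(\sqrt\alpha)=\overline y$.

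Apply the mean value theorem between $w_0$ and the last point of $[\sqrt\alpha,w_0]$ at which $\phi=y$. This gives an admissible $w<\nu_{\min}$ with $\phi(w)>y$. By Lemma 16, $\liminf y_{H^*}>y$.

For the upper bound, suppose that $\limsup y_{H^*}>y>Y$ with positive probability. By Eq. (7), $\mu_\rho$ has no mass in $(\overline y,y)$. For $y'\in(Y,y)$, Eq. (8) gives $a(y')>1/(1+\sqrt\alpha)$. Hence

$$\omega(y')=a(y')\big(y'a(y')-1+\alpha\big)>\sqrt\alpha.$$

The point $\omega(y')$ is admissible, and $\phi(\omega(y'))=y'>Y$. So Eq. (12) forces $\omega(y')\ge\nu_{\min}$. This holds throughout $(Y,y)$ and $\omega$ is strictly increasing, so the inequality is strict. Lemma 16 now gives $\limsup y_{H^*}\le y'<y$ almost surely, a contradiction.

For unbounded signals, cap the singular values at $T$. As $T\to\infty$, the capped functions $b$ increase to $b$ at each $w<\nu_{\min}$. So the capped values of $Y$ increase to $Y$, and Eq. (16) completes the proof. ∎

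### E.3 Convergence of the Noise Variance Estimator

Fix $s_0\in(\overline y/\underline x,1)$. By Eq. (7), eventually $g(y_h/s)=y_h/s$ for all $h>H^*$ and $s\ge s_0$. Eq. (4) then becomes $s\Omega'(s)=1-\int g(y/s)\,d\widehat\mu$. By Lemma 4 and bounded convergence, $\Omega(s)-\Omega(1)\to\Omega_\rho(s)$ locally uniformly on $[s_0,\infty)$.

For $s\ge1$,

$$\int g(y/s)\,d\widehat\mu\le(1+\alpha)\frac{H^*}L+\frac1L\sum_{h\le H^*}\big(g(y_h/s)-1-\alpha\big)_++\frac{y_{H^*+1}}s.$$

By Eq. (3), $\int_0^\infty(g(x)-1-\alpha)_+\,dx/x$ is finite. Integrating against $ds/s$, we obtain a constant $C$ such that eventually

$$\Omega(s)-\Omega(1)\ge\big(1-(1+\alpha)H^*/L\big)\log s-C\qquad\text{for all }s\ge1.$$

Since $\xi<1/(1+\alpha)$, the sequence $\widehat s$ is bounded and $\Omega_\rho(s)\to\infty$ as $s\to\infty$. Thus $s_\pm$ exist. By Theorem 6 and local uniform convergence, every limit point of $\widehat s$ minimizes $\Omega_\rho$ on $[1,\infty)$.

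Theorem 6 also shows that eventually $\widehat H\le H^*$, with equality exactly when $y_{H^*}\ge\underline x\widehat s$. Lemma 17 now proves Theorem 7.

If $\xi=0$, then $\rho=\delta_0$, and $\mu_\rho$ is the Marčenko–Pastur law. So $\Omega_\rho(s)=\log s+1/s-1$ for $s\ge1$, and $s_\pm=1$. Moreover, $Y=\chi(\max\{\nu_{\min},\sqrt\alpha\})$. This proves Corollary 8. ∎

## Appendix F. Proof of Theorem 9 and Corollary 10

### F.1 Sufficient Condition

The Gaussian bound behind the next lemma is classical; compare Schott (1984).

**Lemma 18** *For a regular sequence, $L^{-1}\sum_{h>H^*}y_h$ converges almost surely to a limit that is at most $N_\xi$.*

*Proof.* By Lemma 4 and Eq. (7), the limit is $\int_\xi^1Q_{\mu_\rho}$. It does not depend on the noise law, so take $E$ Gaussian and $U$ supported on the first $H^*$ rows.

Project every row of $V$ onto the span of its first $H^*$ rows. The result has rank at most $H^*$. The remaining rows are independent of this span, so the expected squared Frobenius error is $(L-H^*)(M-H^*)/M$. The Eckart–Young theorem and Fatou's lemma give the bound. ∎

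From the definition of $f$, as $x\to\infty$,

$$f(x)=(1+\alpha)\log x+1+\alpha-\alpha\log\alpha+O(1/x).$$

For $0<\xi<1/(1+\alpha)$, this gives $\Delta_\xi(0,x)\to-\infty$. By continuity in $q$, $\overline q(\xi)>0$.

Among signals with given $\xi$ and $\nu_{\min}$, the flat one minimizes $b(w)$ at every $w\in(0,\nu_{\min})$. Hence $Y\ge Y_\xi(\nu_{\min})$. The same comparison shows that $Y_\xi$ is non-decreasing.

Under Eq. (13), choose $q>N_\xi/Y$ and $x_0>\underline x$ with $\Delta_\xi(q,x_0)<0$. By Lemmas 17 and 18, the hypotheses of Theorem 2 eventually hold with $r=H^*$. Together with Theorem 6, this proves (i).

Taking $w=\nu-\sqrt\nu$ shows that $Y_\xi(\nu)\ge\nu-3\sqrt\nu$ for $\nu\ge4$. Thus $\nu_{\mathrm c}(\xi)<\infty$ for $\xi<1/(1+\alpha)$. For all other $\xi$, there are arbitrarily strong signals with $H^*\ge L/(1+L/M)$, and Proposition 1 gives $\nu_{\mathrm c}(\xi)=\infty$.

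### F.2 Small Rank Ratio

Let $\nu$ range over a compact subset of $(\sqrt\alpha,\infty)$. For a flat signal and $\sqrt\alpha\le w<\nu$, put $d=\nu-w$ and $v=\alpha\xi\nu/(wd)$. Then

$$b(w)=1+\alpha/w-v,\qquad\phi(w)=\chi(w)-(2w+1+\alpha)v+wv^2.$$

If $b(w)>0$, then $wv<w+\alpha$, and so

$$\phi(w)\le\chi(w)-(w+1)v\le\chi(\nu)-(1-\sqrt\alpha/\nu)\,d-\alpha\xi/d.$$

The choice $d=\sqrt\xi$ gives $\phi(w)=\chi(\nu)-O(\sqrt\xi)$. The supremum in Eq. (12) can therefore be restricted to $d$ between two constant multiples of $\sqrt\xi$. In that range,

$$\phi(w)=\chi(\nu)-\chi'(\nu)d-\alpha\xi(2\nu+1+\alpha)/d+O(\xi).$$

Maximizing over $d$ gives, uniformly in $\nu$,

$$Y_\xi(\nu)=\chi(\nu)-2\sqrt{\alpha\xi(2\nu+1+\alpha)\chi'(\nu)}+O(\xi).\tag{24}$$

If $0<q<1/\underline x-\xi$, then $x=1/(\xi+q)$ gives $\Delta_\xi(q,x)=\xi\psi_1(x)<0$. So $\overline q(\xi)\ge1/\underline x-\xi$, and the right-hand side of Eq. (13) is $\underline x+O(\xi)$. Conversely, since $s_-\ge1$, Theorem 7 shows that a flat signal with $Y_\xi(\nu)<\underline x$ is not recovered.

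Expanding Eq. (24) around $\underline\tau$, both bounds give

$$\nu_{\mathrm c}(\xi)=\underline\tau+2\sqrt{\alpha\xi(2\underline\tau+1+\alpha)/\chi'(\underline\tau)}+O(\xi).$$

As $\chi'(\underline\tau)=1-\alpha/\underline\tau^2$, this is (ii).

### F.3 Rank Ratio Near the Limit

Let $q_0=\varepsilon(\xi\alpha^{\alpha\xi})^{1/\varepsilon}$, which is exponentially small in $1/\varepsilon$. Substituting the expansion of $f$ into Eq. (5) gives

$$\Delta_\xi(q,x)=\varepsilon\big[\psi_0(qx/\varepsilon)-1+\log(q/q_0)\big]+O(1/x+q).\tag{25}$$

Fix $\delta\in(0,1)$, and let $\varepsilon$ be small.

*Upper bound.* At $q=(1-\delta)q_0$ and $x=\varepsilon/q$, Eq. (25) equals $\varepsilon\log(1-\delta)+O(q_0/\varepsilon)<0$. Hence $\overline q(\xi)\ge(1-\delta)q_0$. Part (i) and the bound $Y_\xi(\nu)\ge\nu-3\sqrt\nu$ give

$$\nu_{\mathrm c}(\xi)\le(1+o(1))\frac{N_\xi}{(1-\delta)q_0}.$$

*Lower bound.* Take a flat diagonal signal of strength $\nu=N_\xi/((1+\delta)q_0)$. For each $\varepsilon$, we take $M$ so large that the differences between $(H^*/L,L/M)$ and $(\xi,\alpha)$ change $\varepsilon$ and $q_0$ by factors $1+o(1)$. The estimates below can then be read with the finite-size values.

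Weyl's inequality gives $y_h=\nu(1+O(\nu^{-1/2}))$ for $h\le H^*$. Lemma 11 with $T=\sqrt\nu$ and the law of large numbers give

$$\frac1L\sum_{h>H^*}y_h=N_\xi+O(\nu^{-1/2}).$$

Let $q$ be this quantity divided by $\nu$, so that $q/q_0=1+\delta+o(1)$.

Suppose that $\widehat H=H^*$, and put $x=\nu/\widehat s$. Since $g$ is bounded,

$$\Omega(\widehat s)=\log\nu-\log x+\xi f(x)+qx+O(\nu^{-1/2}).$$

On the other hand, evaluate $\Omega$ at $L^{-1}\sum_hy_h$ and use $f(u)\le u$. This gives

$$\Omega(\widehat s)\le1+\log\nu+\log(\xi+q)+O(\nu^{-1/2}).$$

Therefore $\Delta_\xi(q,x)\le O(\nu^{-1/2})=o(\varepsilon)$.

Stationarity in Eq. (4) gives $\varepsilon\ge\alpha\xi/\tau(y_1/\widehat s)$, and so $1/x=O(\varepsilon)$. There are two cases.

- If $x\ge\varepsilon^{-2}$, Eq. (25) gives $\Delta_\xi(q,x)\ge\varepsilon(\log(1+\delta)-o(1))$.
- If $x<\varepsilon^{-2}$, then $\psi_0(qx/\varepsilon)\ge\log(\varepsilon^3/q)\ge c/\varepsilon$ for a constant $c>0$. Hence $\Delta_\xi(q,x)\ge c-O(\varepsilon)$.

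Both contradict the bound $o(\varepsilon)$. Thus $\nu_{\mathrm c}(\xi)\ge\nu$. Letting $\delta\downarrow0$ proves (iii).

### F.4 Local Minimizers

Under the first hypothesis of Corollary 10, $Y>\underline x$, because $N_\xi\ge1-\underline x\xi$. So $y_{H^*}\to Y$. A local minimizer $s$ with $\widehat H(s)<H^*$ satisfies $s>y_{H^*}/\underline x$. By Eq. (4) and Lemma 18,

$$1\le\underline x\frac{H^*}L+\frac1{Ls}\sum_{h>H^*}y_h\le\underline x\Big(\xi+\frac{N_\xi}Y\Big)+o(1).$$

The right-hand side is eventually less than one, a contradiction. Theorem 6 excludes ranks above $H^*$.

Now let $\xi>1/\underline x$, and take a flat signal with $(\sqrt\nu+3)^2<\underline x(1+\xi\nu)$. This inequality holds for all large $\nu$. The point $s_1=L^{-1}\sum_hy_h$ converges to $1+\xi\nu$, so eventually $y_1<\underline xs_1$. Near $s_1$ we then have $\Omega(s)=\log s+s_1/s$. Hence $s_1$ is a local minimizer with rank zero. ∎
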